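\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}

\title{Deterministic implementation in multi-unit auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With independent atomless values, a Bayesian incentive-compatible (BIC) auction can be made dominant-strategy incentive-compatible (DSIC), or it can be made deterministic, without changing any interim allocation.
With two or three buyers, it is known that one cannot always have both.
We study this conflict in auctions of $k$ identical units to $n$ unit-demand buyers.
We prove that there is an absolute constant $n_0$ such that, for all $n\ge n_0$, all $k<n$ and all independent atomless priors, every randomized BIC auction has exactly the interim allocations of some deterministic DSIC auction.
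Thus monotonicity and Border's inequalities characterize deterministic DSIC implementation from a market size that depends neither on the priors nor on the supply.
We also prove that four buyers are not enough for a single item, although with four buyers every feasible constant interim allocation is implementable.
\end{abstract}

\section{Introduction}
Two equivalence theorems describe what an auction designer can obtain for free.
The first replaces Bayesian incentives by dominant strategies, using lotteries \cite{MV,GGKMS}.
The second removes lotteries, keeping only Bayesian incentives \cite{CHLS}.
A designer would like both conclusions together.
Buyers would then need no beliefs about their rivals and no trust in the seller's coin.

Liu, Ren, Tang, Wang, Zeng and Zhang \cite{Liu} ask when this is possible in single-item auctions.
They characterize deterministic DSIC implementation for two buyers with strictly increasing interim allocations, and for three buyers with constant ones.
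Both conditions are stronger than Border's.
They leave general $n$ open, even for constant interim allocations.
We answer their question for all large $n$, and for any number of units.

\subsection{Implementation with Many Buyers}
A buyer who is sure to lose, or sure to win, can act as a coin: her bid can select one of several deterministic auctions for the others.
In general there is no such buyer, and one has to be created at almost every bid profile.
The allocation taken from her must then be returned elsewhere, exactly and monotonically.
There may be no unsold supply with which to do this, and Border's inequalities may be nearly tight at infinitely many scales.

Multiple units add a further difficulty.
With one unit and many buyers, most buyers rarely win.
With $n/2$ units, every buyer may win half of the time.
Our proof first lets two buyers act as coins for each other.
If this is infeasible, the obstruction lies where few units remain for low types or where few high types must be turned away.
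There we select three buyers who can act as coins in a cycle, and we repeat the construction on the profiles that remain.

\subsection{Implementation with Few Buyers}
The three-buyer obstruction of \cite{Liu} concerns constant interim allocations, and it disappears with a fourth buyer.
We find a different obstruction for four buyers.
The set of rival bids that a low type beats must lie inside the set that a high type beats.
We show that a suitable target forces the larger set to have no usable subset of the required size.

\subsection{Our Results}
Throughout, buyers have unit demand and independent atomless priors.
\begin{itemize}
\item Equivalence. There is an absolute constant $n_0$ such that, for $n\ge n_0$ and every $k<n$, deterministic DSIC and randomized BIC auctions have the same interim allocations (Theorem~\ref{thm:main}). No symmetry, regularity or slack is assumed. If the priors have finite means and their supports are intervals starting at zero, the two classes also have the same (revenue, welfare) pairs, under the usual normalization of payments (Corollary~\ref{cor}). The constant given by our proof is very large.
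\item Nonequivalence. For four buyers and one item, some symmetric three-step interim allocation is implementable by a randomized BIC auction and by no deterministic DSIC auction (Theorem~\ref{thm:four}). Hence $n_0\ge5$.
\end{itemize}

\subsection{Related Work}
The closest work is \cite{Liu}.
We use two ideas from the proof of its Theorem~5: a cyclic arrangement of three boxes, and the observation that three disjoint cylinders always fit into such an arrangement.
Arigapudi \cite{Ari} studies deterministic DSIC implementation by symmetric auctions; ours are asymmetric even when the target is symmetric.
Yang and Yang \cite{YY} prove that, with two agents and two alternatives, a mechanism is payoff-equivalent to a deterministic DSIC mechanism only if the two agree ex post.
Andreyanov, Krasikov and Suzdaltsev \cite{AKS} show that the extreme single-item interim allocations are those of deterministic score auctions.
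Theorem~\ref{thm:main} reaches the whole feasible set.

Feasibility of interim allocations is characterized in \cite{Border} for one item and in \cite{CKM,Alaei} for several units.
The use of other bids in place of coins goes back to Aggarwal et al.\ \cite{Agg}, who preserve revenue approximately in a prior-free model.
Deterministic single-item rules that always sell and have constant interim allocations are impartial in the sense of Holzman and Moulin \cite{HM}.
To restore monotonicity we use the comonotone improvement theorem from risk sharing \cite{LM,LR}.

\section{Preliminaries}\label{sec:prelim}
A seller has $k$ identical units, where $1\le k<n$, and we put $m=n-k$.
Buyer $i$ has quasilinear utility and a value $v_i\ge0$ for one unit, with atomless prior $F_i$.
The quantiles $q_i=F_i(v_i)$ are independent and uniform.
A \emph{rule} is a measurable map $f:[0,1]^n\to[0,1]^n$.
It is feasible if $\sum_if_i\le k$, deterministic if its values lie in $\{0,1\}^n$, and monotone if each $f_i$ is nondecreasing in $q_i$.
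It \emph{realizes} the interim allocation $x_i(t)=\E[f_i\mid q_i=t]$.
The interim allocation \emph{from} a region $B$ is $\E[f_i1_B\mid q_i=t]$.

A \emph{profile} is a tuple $x$ of nondecreasing functions realized by a feasible rule.
Profiles are exactly the interim allocations of randomized BIC auctions \cite{Myerson}.
We call $x$ \emph{implementable} if a feasible deterministic monotone rule realizes it.
Such rules are exactly the allocation rules of deterministic DSIC auctions.
Charging each winner her critical value also makes them ex post individually rational.

\textbf{Null sets.}
We identify functions that agree almost everywhere, and we take each $x_i$ left-continuous with $x_i(0)=0$.
For monotonicity it suffices that, for each $t>0$, raising $q_i$ by $t$ almost never lowers $f_i$.
Indeed, given a deterministic rule with these almost-everywhere properties, let $A_i$ be the set of density points of $\{f_i=1\}$ in the open cube.
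It is closed under raising $q_i$, and no point lies in more than $k$ of the $A_i$.
Let $i$ win if and only if $q_i>\inf\{t:(t,q_{-i})\in A_i\}$.
This version is monotone and feasible everywhere, since at most one buyer wins at a boundary point.

\textbf{Reflection.}
The proof also uses the constraint $\sum_if_i\ge k$.
We call this market \emph{floored} and the original market \emph{capped}.
Profiles and implementability are defined in the same way in both.
The map $f_i^\dagger(q)=1-f_i(\1-q)$ exchanges the two markets and exchanges $k$ with $m$.
It preserves determinism and monotonicity.

\textbf{Border's inequalities.}
For $u\in[0,1]^n$, let $N_u=\#\{i:q_i>u_i\}$, and define
\begin{gather*}
G_i(t)=\int_0^tx_i,\qquad s=\sum_iG_i(1),\qquad \Gamma(u)=(k-s)^++\sum_iG_i(u_i),\\
\psi(u)=\E(k-N_u)^+,\qquad Q(u)=\Pr[N_u<k].
\end{gather*}
Every profile satisfies
\begin{equation}\label{eq:border}
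\sigma(u):=\Gamma(u)-\psi(u)=\E\min(N_u,k)+(s-k)^+-\sum_i\int_{u_i}^1x_i\ \ge0.
\end{equation}
In a capped market, this holds because the buyers above $u$ receive at most $\min(N_u,k)$ units.
In a floored market, it holds because the other buyers receive at least $(k-N_u)^+$ units.

Write $Q_S(u)$ for the value of $Q$ after the coordinates in $S$ are raised to $1$.
The function $\psi$ is affine in each coordinate, with $\partial_j\psi=Q_{\{j\}}$, so it is nondecreasing and supermodular.
We write $|\cdot|$ for Lebesgue measure and $\vee$ for the coordinatewise maximum.
A box is a product of intervals.

\section{Equivalence of Deterministic DSIC and Randomized BIC Auctions for Many Buyers}\label{sec:many}
\begin{theorem}\label{thm:main}
There is an absolute constant $n_0$ with the following property.
Consider $n\ge n_0$ unit-demand buyers with independent atomless priors, and $1\le k<n$ identical units.
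For functions $x_1,\dots,x_n:[0,1]\to[0,1]$, considered up to null sets, the following are equivalent.
\begin{enumerate}
\item They are the interim allocations of a randomized BIC auction.
\item They are the interim allocations of a deterministic DSIC auction.
\item They are nondecreasing, and $\sum_i\int_{u_i}^1x_i\le\E\min(N_u,k)$ for all $u\in[0,1]^n$.
\end{enumerate}
\end{theorem}

Myerson's payment identity \cite{Myerson} then gives the following consequence.

\begin{corollary}\label{cor}
Suppose also that each prior has finite mean and its support is an interval starting at $0$.
Every BIC auction in which value $0$ pays nothing has the same interim payments and utilities, and the same expected revenue and welfare, as some deterministic DSIC auction.
\end{corollary}

The proof of Theorem~\ref{thm:main} has two parts.
First, it is enough to remove the lotteries on a set of positive measure, provided that what remains consists of smaller problems of the same kind (Lemmas~\ref{lem:mix}--\ref{lem:glue}).
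Second, this can always be done (Lemmas~\ref{lem:tight}--\ref{lem:corner}).
All the lemmas apply to both markets, and their proofs are in Appendix~\ref{app}.

\subsection{Partial Implementations}
The first lemma is a standard consequence of ironing; for one item, see \cite{MV,AKS}.

\begin{lemma}\label{lem:mix}
For any $n$ and $0\le k\le n$, every profile is realized by $\int_0^1g^\omega\,\mathrm d\omega$ for a jointly measurable family of feasible deterministic monotone rules $g^\omega$.
\end{lemma}

\begin{definition}
A \emph{partial implementation} of $x$ is a feasible monotone rule $f$ realizing $x$, together with at most countably many \emph{pending} boxes, such that:
\begin{itemize}
\item $f$ is deterministic outside the pending boxes;
\item for every $i$, distinct pending boxes have disjoint $i$-th sides;
\item if $B$ is pending and $q_{-i}\in B_{-i}$, then $f_i=0$ for $q_i$ below $B_i$, and $f_i=1$ for $q_i$ above $B_i$.
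\end{itemize}
The profile is \emph{reducible} if it has a partial implementation whose pending boxes have total volume less than $1$.
\end{definition}

The last condition lets us replace $f$ inside a pending box by any monotone rule without losing monotonicity.

\begin{lemma}\label{lem:exhaust}
Fix $n$, $k$ and the market. If every profile is reducible, then every profile is implementable.
\end{lemma}

Given $w\in[0,1]^n$, put $L_i=[0,w_i]$ and $H_i=(w_i,1]$, and call buyer $i$ low or high accordingly.

\begin{lemma}\label{lem:glue}
Let $w\notin\{\0,\1\}$, and partition the cube into boxes whose $i$-th sides are $L_i$, $H_i$ or $[0,1]$.
Then $x$ is reducible if a feasible rule realizing it satisfies the following conditions.
\begin{enumerate}
\item[(a)] If the $i$-th side of a box is $[0,1]$, then buyer $i$'s interim allocation from that box is no larger at any low type than at any high type.
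\item[(b)] If raising $q_i$ leads from a box $B$ to a different box $B'$, then $i$ loses throughout $B$ or wins throughout $B'$.
\item[(c)] In every box other than $\prod_iL_i$ and $\prod_iH_i$, some buyer wins throughout or loses throughout.
\end{enumerate}
\end{lemma}

\subsection{Reducing an Arbitrary Profile}
\begin{lemma}\label{lem:tight}
If $\sigma(w)=0$ for some $w\notin\{\0,\1\}$, then $x$ is reducible.
\end{lemma}

Without a tight inequality, we need to find the scale at which to work. Define $\Lambda\ge0$ by
\begin{equation}\label{eq:scale}
\Lambda^3=\inf\{\Gamma(u)^4/\psi(u):\ \psi(u)>0\},
\end{equation}
and let $\Lambda^\dagger$ be the same quantity for the reflected profile.
The exponent is chosen so that, whenever $\Gamma(u)<\Lambda/3$, the inequality $\Gamma(u)\ge\psi(u)$ survives the deletion of any three terms $G_j$.

\begin{lemma}\label{lem:pair}
Let $n\ge4$ and $k\le n/2$. If $x$ is not implementable, then
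\[
\Lambda\le3(k+2)\qquad\text{and}\qquad\min(\Lambda,\Lambda^\dagger)\le3(\sqrt n+2).
\]
\end{lemma}

\begin{lemma}\label{lem:triple}
There is an absolute constant $C$ such that $x$ is reducible whenever the infimum in \eqref{eq:scale} is attained and
\begin{equation}\label{eq:hyp}
m^4/n^3\ge C(\Lambda+\sqrt n).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:corner}
If $m\ge13$ and the infimum in \eqref{eq:scale} is not attained, then $x$ is reducible.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Statement 2 implies statement 1.
The equivalence of 1 and 3 is known \cite{CKM,Alaei}, and also follows from \eqref{eq:border} and Lemma~\ref{lem:pack} below.
By Lemma~\ref{lem:exhaust}, it remains to show that every profile, in either market, is reducible when $n$ is large.

Reducibility is invariant under reflection, so assume $k\le n/2$.
An implementable profile is reducible, so assume the bounds of Lemma~\ref{lem:pair}.
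If $k\le n^{0.9}$, then $m^4/n^3\ge n/16$ and $\Lambda=O(n^{0.9})$, so \eqref{eq:hyp} holds.
Otherwise, both $k^4/n^3$ and $m^4/n^3$ exceed $n^{0.6}$, so \eqref{eq:hyp} holds for $x$ or for its reflection.
In either case, Lemma~\ref{lem:triple} or Lemma~\ref{lem:corner} applies to the profile that satisfies \eqref{eq:hyp}.
\end{proof}

\section{Nonequivalence of Deterministic DSIC and Randomized BIC Auctions for Four Buyers}\label{sec:four}
In this section $n=4$ and $k=1$.
Every constant profile is implementable.
To see this, order the constants as $c_1\le\dots\le c_4$.
Then $c_1\le1/4$, so $1-c_1-c_2-c_3\ge c_4\ge2\sqrt{c_1c_2c_3}$.
By \cite[Theorem~5]{Liu}, this inequality lets the first three buyers implement $(c_1,c_2,c_3)$ using their own bids.
Give buyer 4 a part of the unsold set of measure $c_4$.

Now fix a small $\eta>0$, put $\delta=\eta^2$, and give every buyer the interim allocation
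\begin{equation}\label{eq:example}
x(t)=\begin{cases}\eta,&0<t\le\delta,\\ 1/8,&\delta<t\le2\delta,\\ \gamma,&2\delta<t\le1,\end{cases}
\end{equation}
where $\gamma=1/4+O(\delta)$ is determined by $\int_0^1x=1/4$.

\begin{theorem}\label{thm:four}
Consider one item and four buyers with independent atomless priors.
For all sufficiently small $\eta>0$, the interim allocation \eqref{eq:example} is implemented by a randomized BIC auction and by no deterministic DSIC auction.
\end{theorem}

\begin{proof}
The symmetric Border condition \cite{Border} is $\int_0^ux\ge u^4/4$ for all $u$.
On $[0,2\delta]$ it follows from $x\ge\eta$.
On $[2\delta,1]$ it compares an affine function with a convex one and holds at both ends.
This proves the first claim.

Suppose that deterministic implementations exist along a sequence $\eta\to0$.
They sell the item almost surely.
By monotonicity, a buyer's allocation is almost surely independent of her own type within each step.
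Let $H=(2\delta,1]$, with its measure normalized to $1$.
Let $A_i\subseteq H^3$ be the set of rival types against which a type in $H$ of buyer $i$ wins.
Define $A_i''\subseteq A_i'\subseteq A_i$ in the same way for her lowest and middle steps. Then
\[
|A_i|=\tfrac14+o(1),\qquad |A_i'|=\tfrac18+o(1),\qquad 0<|A_i''|<2\eta.
\]
All fixed types below are chosen outside the exceptional null sets in Fubini's theorem.

Fix the type of one buyer and let the other three types range over $H$.
We call this a \emph{slice}.
It is partitioned into the fixed buyer's winning set and three sets $C_j$, where $C_j$ does not depend on $q_j$.
Index these three buyers cyclically.
As in \cite{Liu}, there are sets $S_j\subseteq H$ with
\begin{equation}\label{eq:cyl}
C_j\subseteq D_j:=\{q_{j+1}\in S_{j+1},\ q_{j+2}\notin S_{j+2}\}.
\end{equation}
Indeed, given $q_{j+1}$, the events $C_j$ and $C_{j+2}$ are independent and disjoint, so one is null.
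Let $S_{j+1}$ consist of the values at which $C_j$ is not null.
The $D_j$ are disjoint.
Their complement consists of $P=\prod_jS_j$ and $P'=\prod_j(H\setminus S_j)$, so the fixed buyer wins on $P\cup P'$.

\emph{Step 1: two buyers can almost exclude each other.}
Take a slice in which buyer 4 is on her lowest step.
If some $D_l\setminus C_l$ is not null, then $A_4''$ contains a positive measure of full lines in direction $l$.
Otherwise $A_4''=P\cup P'$, and one of these sets, say $P$, is not null.
As $|P'|<2\eta$, some $S_l$ has measure $1-o(1)$.
In both cases, a positive measure of lines in some direction $l$ lie in $A_4''$, and hence in $A_4$, up to a fraction $o(1)$.

Relabel so that $l=3$, and choose such a line $(q_1^*,q_2^*)$.
Buyer 2's allocation does not depend on $q_2\in H$, so she wins with probability $o(1)$ in the whole slice $q_1=q_1^*$.
Likewise, buyer 1 wins with probability $o(1)$ in the slice $q_2=q_2^*$.

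\emph{Step 2: some slice is balanced.}
In the slice $q_1=q_1^*$, \eqref{eq:cyl} gives a set $S$ such that buyer 4 wins only if $q_2\in S$, and buyer 3 only if $q_2\notin S$.
Hence $1_{A_1}$ is within $o(1)$ in $L^1$ of
\[
1_S(q_2)(1-1_{C_4})+(1-1_S(q_2))(1-1_{C_3})=:g_1(q_2,q_3)+g_1'(q_2,q_4).
\]
Similarly, $1_{A_2}$ is within $o(1)$ of a sum of indicators $g_2(q_1,q_3)+g_2'(q_1,q_4)$.
Buyers 1 and 2 never win together, so independence gives
\[
\E g_1\,\E g_2'=o(1),\qquad \E g_1'\,\E g_2=o(1).
\]
Exchanging buyers 3 and 4 if necessary, assume $\E g_1\ge1/9$.
Then, in turn, $\E g_2'=o(1)$, $\E g_2=1/4+o(1)$, and $\E g_1'=o(1)$.
Thus $A_1$ and $A_2$ are within $o(1)$ of sets that do not depend on $q_4$.
In some slice with $q_4\in H$, buyers 1, 2 and 4 therefore win with probability $1/4+o(1)$ each, and so does buyer 3.

\emph{Step 3: the set $A_4$ cannot be halved.}
In this slice, \eqref{eq:cyl} gives $|S_{j+1}|(1-|S_{j+2}|)\ge1/4-o(1)$ for all three $j$.
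Multiplying these inequalities shows that every $|S_j|$ is $1/2+o(1)$.
Hence $P$ and $P'$ have measure $1/8+o(1)$ each, and $|A_4\setminus(P\cup P')|=o(1)$.

Let $\chi$ be the indicator of $A_4'$.
A slice with buyer 4 on her middle step expresses $1-\chi$ as a sum of three functions, each missing one coordinate.
So the alternating sum of $\chi$ over the eight corners of almost every box is zero.
Draw opposite corners $p\in P$ and $p'\in P'$ independently and uniformly.
The other six corners lie outside $P\cup P'$ and have bounded densities, so $\chi$ vanishes on them with probability $1-o(1)$.
Therefore $\chi(p)=\chi(p')$ with probability $1-o(1)$.

These two indicators are independent.
Their means add up to $1+o(1)$, because $|A_4'|=1/8+o(1)$.
They thus agree with probability at most $1/2+o(1)$, a contradiction.
\end{proof}

By reflection, the equivalence also fails for four buyers and three units.

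\section{Discussion}
With enough unit-demand buyers and independent atomless priors, determinism and dominant strategies together cost nothing at the interim level, whatever the number of identical units.
This is an existence result.
The auction depends on the priors and the target, and it may use infinitely many boxes.
Our theorems do not determine the least valid $n_0$.

Some restriction on the feasible sets of winners is necessary.
If all buyers must be served together or not at all, then the constant profile $1/2$ is not implementable for any $n$, since the common decision could depend on no coordinate.
We do not know whether Theorem~\ref{thm:main} extends to all matroids.
Our choice of three buyers relies on the log-concavity of the number of high buyers.

\appendix
\section{OMITTED PROOFS FROM SECTION \ref{sec:many}}\label{app}

\subsection{Proof of Lemma \ref{lem:mix}}
\begin{proof}
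Let $\mathcal G$ consist of the feasible deterministic rules $g$ in which each $g_i$ is nondecreasing in $q_i$ and nonincreasing in the other coordinates.
By Helly's selection theorem for coordinatewise monotone functions, $\mathcal G$ is compact in $L^1$.
The interim allocations of probability mixtures over $\mathcal G$ therefore form a compact convex set $X$ in $L^2$.
If a profile $x$ lies outside $X$, there are step functions $\lambda_i$ with $\sum_i\int\lambda_ix_i>\sum_i\int\lambda_iz_i$ for all $z\in X$.

Let $\bar\lambda_i$ be the derivative of the greatest convex minorant of $t\mapsto\int_0^t\lambda_i$.
Integration by parts gives $\int\lambda_iz_i\le\int\bar\lambda_iz_i$ for nondecreasing $z_i$, with equality if $z_i$ is a function of $\bar\lambda_i$.
Rank the buyers by the scores $\bar\lambda_i(q_i)$, breaking ties by index.
In a capped market, serve those who are in the top $k$ and have positive scores.
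In a floored market, replace ``and'' by ``or''.
This rule lies in $\mathcal G$ and maximizes the total score pointwise.
Its profile $z$ satisfies
\[
\sum_i\int\lambda_iz_i=\sum_i\int\bar\lambda_iz_i\ge\sum_i\int\bar\lambda_ix_i\ge\sum_i\int\lambda_ix_i,
\]
a contradiction.
Finally, every probability measure on $\mathcal G$ is a Borel image of the uniform measure on $[0,1]$, and a Borel map into $L^1$ has a jointly measurable version.
\end{proof}

\subsection{Proof of Lemma \ref{lem:exhaust}}
\begin{proof}
Say that a partial implementation \emph{refines} another if each new pending box lies in an old one, and the rules agree outside the old pending boxes.
If some pending box has positive volume, there is a refinement with smaller pending volume.
To obtain it, rescale that box to the unit cube and apply reducibility to the conditional profile on it.

Start with the rule of Lemma~\ref{lem:mix} and the whole cube pending.
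At each stage, choose a refinement that lowers the pending volume by at least half of the supremum of possible decreases.
Let $f$ be a weak $L^2$ limit point of the resulting rules.
It is feasible and monotone, and it realizes $x$.
It agrees with the rule of each stage outside that stage's pending boxes.

A point that is pending at every stage lies in a nested sequence of boxes, whose intersection is a box.
Declare pending those intersections that have positive volume.
They have disjoint sides.
They also inherit the last condition of the definition, because a type below or above the limiting side is below or above the side at all late stages.

The other intersections cover a null set.
Indeed, at any stage, the pending boxes of volume less than $\varepsilon$ have total volume at most
\[
\sqrt\varepsilon\sum_B\sqrt{|B_1||B_2|}\le\sqrt\varepsilon,
\]
by disjointness of the sides and Cauchy--Schwarz.
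Every point of a null intersection lies in such a box at all late stages, so Fatou's lemma applies.

We have obtained a partial implementation that refines every stage.
If its pending volume were positive, it could be lowered by some $\varepsilon>0$.
Every stage would then have lowered the volume by at least $\varepsilon/2$, which is impossible.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:glue} and \ref{lem:tight}}
The comonotone improvement theorem \cite{LM,LR} states the following.
If bounded random variables $Z_1,\dots,Z_r$ on an atomless space have sum $Z$, then there are nondecreasing functions $\zeta_l$ such that $\sum_l\zeta_l(Z)=Z$ and each $\zeta_l(Z)$ is dominated by $Z_l$ in convex order.

We apply it to a buyer $i$, an interval $I$ of her types, and a finite partition of $\{q_i\in I\}$ into pieces $I\times P_l$.
Let $z_l$ be her interim allocation from piece $l$ under a rule $f$.
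Since $\sum_lz_l=x_i$ is nondecreasing, there are nondecreasing $z_l'$ with the same sum, each dominated by $z_l$ in convex order.
By Strassen's theorem \cite{Strassen}, convex order gives a martingale coupling.
Hence there is a kernel $q_i\mapsto\tilde q_i$ that preserves the uniform measure on $I$ and satisfies $\E[z_l(\tilde q_i)\mid q_i]=z_l'(q_i)$.

On piece $l$, replace $f(q)$ by the average of $f(\tilde q_i,q_{-i})$ under this kernel.
We call this operation \emph{sorting}.
It preserves feasibility, the profile $x$, and every other buyer's interim allocation from each piece.
It makes buyer $i$'s interim allocation from each piece nondecreasing, within its former essential bounds.

\begin{proof}[Proof of Lemma~\ref{lem:glue}]
Sort each buyer on $L_i$ and on $H_i$, with the pieces given by the boxes.
This preserves (a)--(c).
By (a), the conditional interim allocations on every box are now nondecreasing.

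Suppose that some buyer $d$ wins throughout a box or loses throughout it.
Averaging over $q_d$ shows that the others' conditional interim allocations form a profile, with bound $k-1$ or $k$ respectively.
Apply Lemma~\ref{lem:mix} to this profile, and use the rescaled coordinate $q_d$ as $\omega$.
This gives a deterministic monotone rule on the box, with the same conditional interim allocations.
Declare the remaining boxes pending, and use the averaged rule of Lemma~\ref{lem:mix} on them.

Condition (b) still holds, since it depends only on the conditional interim allocations.
It gives monotonicity across boxes.
It also gives the last condition of the definition, since no buyer wins or loses throughout a pending box.
By (c), the pending boxes have disjoint sides and total volume at most $\prod_iw_i+\prod_i(1-w_i)<1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tight}]
Equality in \eqref{eq:border} at $w$ forces every feasible rule realizing $x$ to satisfy
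\begin{equation}\label{eq:priority}
\text{low buyers lose if }N_w\ge k,\qquad\text{high buyers win if }N_w\le k.
\end{equation}
Use the partition into all patterns of low and high buyers.
Condition (a) is vacuous, and (c) follows from \eqref{eq:priority}.
If a low buyer can win, then $N_w\le k-1$, so she wins surely after becoming high.
This gives (b).
\end{proof}

\subsection{Auxiliary Lemmas}
We need a version of the usual flow argument for Border's theorem.
Consider finitely many \emph{claims}.
Claim $a$ belongs to a buyer $i(a)$, has a bounded demand $d_a(q_{i(a)})\ge0$, and can be served only in a region $E_a$ of the cube.
At each $q$, we may serve the claims fractionally, using at most one unit per buyer and at most $K(q)\in\{0,\dots,n\}$ units in total.
The interim allocation to a claim may not exceed its demand.
For a family $\mathcal U=(U_a)$ of measurable subsets of $[0,1]$, let $N_{\mathcal U}$ count the buyers having a claim $a$ with $q_{i(a)}\in U_a$ and $q\in E_a$.

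\begin{lemma}\label{lem:pack}
The maximum expected number of units served is attained and equals
\[
\inf_{\mathcal U}\Big[\E\min(N_{\mathcal U},K)+\sum_a\int_{[0,1]\setminus U_a}d_a\Big].
\]
\end{lemma}
\begin{proof}
Excess service can be scaled down.
So we may drop the demand bounds and maximize $\sum_a\int\min(z_a,d_a)$, where $z_a$ is the interim allocation to claim $a$.
This objective is the minimum of $\sum_a\int(\lambda_az_a+(1-\lambda_a)d_a)$ over functions $0\le\lambda_a\le1$.
Both domains are convex and weakly compact in $L^2$, so the minimax theorem lets us fix $\lambda$ first.
It is then optimal to serve the $K$ buyers whose best available claims have the largest weights.
The resulting value is the integral over $t\in[0,1]$ of the displayed bracket at $U_a=\{\lambda_a>t\}$.
Conversely, indicator weights give the bracket itself.
\end{proof}

We mainly use this in the following setting.
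Let $T$ be a set of three buyers.
For $j\in T$, write $x_j=y_j+\ell_j$, where both terms are nonnegative and nondecreasing and $\ell_j\le h_j$ for a constant $h_j$.
Put $y_i=x_i$ for $i\notin T$.
Let $E_j$, for $j\in T$, be disjoint boxes such that $E_j$ has $j$-th side $[0,1]$ and $|E_j|\ge h_j$.
Each $y_i$ is a claim that can be served anywhere, and each $\ell_j$ is a claim that can be served only in $E_j$.
For a family $\mathcal U$ with sets $U_i$ and $V_j$ for these two kinds of claims, define
\begin{align*}
\Delta(\mathcal U)&=\E\min(N_{\mathcal U},k)+(s-k)^+-\sum_i\int_{U_i}y_i-\sum_{j\in T}\int_{V_j}\ell_j,\\
\tilde\sigma(u)&=\sigma(u)-\sum_{j\in T}\int_0^{u_j}\ell_j.
\end{align*}

\begin{lemma}\label{lem:route}
If $\Delta(\mathcal U)\ge0$ for all $\mathcal U$, then some feasible rule realizes $x$ and gives each $j\in T$ interim allocation at least $\ell_j$ from $E_j$.
For a given $\mathcal U$, put $u_i=1-|U_i|$.
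Then $\Delta(\mathcal U)\ge0$ if $\tilde\sigma(u)\ge0$, and also if
\begin{equation}\label{eq:ample}
\Pr\big[q\in E_j,\ \#\{i\ne j:q_i\in U_i\}<k\big]\ge h_j\qquad\text{for all }j\in T.
\end{equation}
\end{lemma}
\begin{proof}
If $\Delta\ge0$, Lemma~\ref{lem:pack} serves at least $\min(s,k)$ units in expectation.
In a capped market this meets all demands.
In a floored market it serves $k$ units almost surely, and we raise allocations until the interim allocations equal $x$.
For each type of $j\in T$, we do so on $E_j$ first.
Then either her interim allocation from outside $E_j$ remains at most $y_j$, or that from $E_j$ reaches $|E_j|\ge\ell_j$.

The number of buyers with $q_i\in U_i$ has the same law as $N_u$.
Since $\int_{U_i}y_i\le\int_{u_i}^1y_i$, we get $\Delta(\mathcal U)\ge\tilde\sigma(u)$.
Under \eqref{eq:ample}, disjointness of the $E_j$ gives
\[
\E\min(N_{\mathcal U},k)\ge\E\min(N_u,k)+\sum_{j\in T}h_j|V_j\setminus U_j|.
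\]
The demand terms in $\Delta$ total at most $\sum_i\int_{u_i}^1x_i+\sum_jh_j|V_j\setminus U_j|$.
So $\Delta(\mathcal U)\ge\sigma(u)\ge0$.
\end{proof}

Call a point $u$ \emph{critical} if $0<\Gamma(u)\le4\psi(u)$.

\begin{lemma}\label{lem:level}
We have $\Gamma(u)\ge\Lambda/3$ if $u$ is critical, or if $\Gamma(u)-\sum_{j\in T}G_j(u_j)<\psi(u)$ for a set $T$ of at most three buyers.
\end{lemma}
\begin{proof}
In the first case $\Lambda^3\le4\Gamma(u)^3$.
In the second, put $t=\psi(u)/\Gamma(u)\in(0,1]$, and obtain $u'$ by multiplying the coordinates in $T$ by $t$.
Convexity of the $G_j$ gives $\Gamma(u')\le\psi(u)+t\Gamma(u)=2\psi(u)$.
Since $\psi$ is nonnegative and affine in each coordinate, $\psi(u')\ge t^3\psi(u)$.
Hence $\Lambda^3\le16\Gamma(u)^3$.
\end{proof}

\begin{lemma}\label{lem:lc}
On $\{\psi>0\}$, the ratios $Q/\psi$ and $Q_S/Q$ are nonincreasing in each coordinate. Moreover,
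\[
\frac{Q_{S\cup S'}}{Q}\le\frac{Q_S}{Q}\cdot\frac{Q_{S'}}{Q}\qquad\text{and}\qquad\frac\psi Q\le2\max(\psi,\sqrt n).
\]
\end{lemma}
\begin{proof}
A sum of independent Bernoulli variables has a log-concave distribution function $P$.
That is, $P(a)P(b-1)\le P(a-1)P(b)$ for integers $b\le a$.
Apply this to $N_u$ with buyer $i$ omitted, and put $\Psi(a)=\sum_{b\le a}P(b)$. Then
\[
\frac Q\psi=\frac{u_iP(k-1)+(1-u_i)P(k-2)}{u_i\Psi(k-1)+(1-u_i)\Psi(k-2)}.
\]
This is nonincreasing in $u_i$, because summing over $b\le k-1$ gives $P(k-1)\Psi(k-2)\le P(k-2)\Psi(k-1)$.
With two buyers $i\ne j$ omitted, the inequality $P(k-1)P(k-3)\le P(k-2)^2$ shows in the same way that $Q_{\{j\}}/Q$ is nonincreasing in $u_i$.
It is clearly nonincreasing in $u_j$.
Raising the coordinates in $S$ one at a time gives the claim for $Q_S/Q$.
In particular, $Q_{S\cup S'}/Q_{S'}\le Q_S/Q$.

If $\E N_u\le(k-\sqrt n)^+$, Chebyshev's inequality gives $Q\ge3/4$, so $\psi/Q\le2\psi$.
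Otherwise, raise $u$ until $\E N_u=(k-\sqrt n)^+$.
This does not lower $\psi/Q$, and at the new point $Q\ge3/4$ and $\psi\le\E|k-N_u|\le\frac32\sqrt n$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pair}}
\begin{proof}
In a capped market with $k=1$, the point $\1$ gives $\Lambda\le1$.
In all other cases, let buyer 1 win when $q_2<x_1(q_1)$, and let buyer 2 win when $q_1<x_2(q_2)$.
These monotone rules realize $x_1$ and $x_2$.
Let $Y$ be the number of winners among these two buyers, and put
\[
K=(k-Y)^+,\qquad Z_u=k-Y-\#\{i\ge3:q_i>u_i\}.
\]
We claim that $x$ is implementable if
\begin{equation}\label{eq:pair}
(k-s)^++\sum_{i\ge3}G_i(u_i)\ge\E Z_u^+\qquad\text{for all }u.
\end{equation}
Apply Lemma~\ref{lem:pack} with supply $K$ to the claims $x_i$, $i\ge3$, which can be served anywhere.
By \eqref{eq:pair}, it serves at least $\E K-(k-s)^+$ units.
In a capped market $K=k-Y$, and this amount is the whole demand $s-\E Y$.
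In a floored market all $K$ units are served, and we raise allocations to meet the demands.

Sort each buyer $i\ge3$ over the pieces $\{Y=0\}$, $\{Y=1\}$ and $\{Y=2\}$.
On each piece of positive measure, apply Lemma~\ref{lem:mix} to these $n-2$ buyers.
As $\omega$, use the quantile of $q_1$ in its conditional distribution given $Y$.
This proves the claim.

So \eqref{eq:pair} fails at some $u$, and we may take $u_1=u_2=1$.
Write $Z=Z_u$.
Since $\E Z^+\le\psi(u)$, Lemma~\ref{lem:level} with $T=\{1,2\}$ gives $\Lambda\le3\Gamma(u)\le3(\E Z^++2)$.
Subtracting $\E Z$ from both sides of the failed inequality gives
\[
(s-k)^++\sum_{i\ge3}\int_{u_i}^1(1-x_i)<\E Z^-.
\]
At the reflected point $(1,1,1-u_3,\dots,1-u_n)$, the left side is $\Gamma^\dagger$ without the terms of buyers 1 and 2.
The right side is at most $\psi^\dagger$ there, because $Y\le2$.
Hence $\Lambda^\dagger\le3(\E Z^-+2)$.
Finally, $\E Z^+\le k$ and $\min(\E Z^+,\E Z^-)\le\sqrt{\operatorname{Var}Z}\le\sqrt n$.
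\end{proof}

\subsection{Proof of Lemma \ref{lem:triple}}
\begin{proof}
Let $c$ attain the infimum, and put $\Gamma_0=\Gamma(c)$ and $M=\Lambda+\sqrt n$.
By \eqref{eq:border}, $0<\psi(c)\le\Gamma_0\le\Lambda$.
By \eqref{eq:hyp}, $m\ge C\sqrt n$.
The symbol $\gtrsim$ hides positive absolute constants that do not depend on $C$.

\emph{Step 1: one point controls all critical points.}
By Lemma~\ref{lem:level}, critical points have $\Gamma\ge\Gamma_0/3$, so they form a compact set.
If there are none, put $\bar u=\1$.
Otherwise, let $u^*$ be a critical point minimizing $\Gamma$, and put $\bar u=u^*\vee c$.
Then $\Gamma(\bar u)\le4\Gamma(u^*)\le16\psi(\bar u)$.
For any critical $u$,
\[
\psi(u\vee\bar u)\le\Gamma(u)+\Gamma(\bar u)\le5\Gamma(u)\le20\psi(u).
\]
Lemma~\ref{lem:lc} shows that $Q_T/\psi$ is nonincreasing for any $T$.
In both cases we obtain
\begin{equation}\label{eq:ref}
Q_T(u)\ge Q_T(\bar u)/20\ \text{ for all critical }u,\qquad Q(\bar u)\gtrsim\min(1,\Gamma(\bar u)/M),
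\end{equation}
where the second bound uses the last assertion of Lemma~\ref{lem:lc}.

\emph{Step 2: choosing three buyers.}
Let $\pi_j=\Pr[q_j\le c_j\mid N_c<k]=c_jQ_{\{j\}}(c)/Q(c)$, and put
\[
J=\{j:\ G_j(c_j)\le4\Gamma_0/m,\ \ \pi_j\ge m/(8n)\}.
\]
Condition on $N_c<k$.
More than $m$ buyers then have $q_j\le c_j$.
At most $m/4$ of them fail the first condition defining $J$.
By Markov's inequality, with probability at least $1/2$, at most $m/4$ of them fail the second.
In that event at least $m/2$ of them lie in $J$.

Put $r=\lfloor m/6\rfloor$ and $c_S=\prod_{j\in S}c_j$.
Choose a triple $T\subseteq J$ maximizing $p=c_TQ_T(\bar u)/Q(\bar u)$.
Take a union bound over the sets $S\subseteq J$ of size $3r$, split each into triples, and apply Lemma~\ref{lem:lc}:
\[
\tfrac12Q(c)\le\sum_Sc_SQ_S(\bar u)\le\binom n{3r}p^rQ(\bar u).
\]
By the same lemma and the choice of $c$, we have $Q(c)/Q(\bar u)\ge\psi(c)/\psi(\bar u)\ge(\Gamma_0/\Gamma(\bar u))^4$. Therefore
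\[
p\gtrsim\Big(\frac mn\Big)^3\Big(\frac{\Gamma_0}{\Gamma(\bar u)}\Big)^{4/r}\gtrsim\Big(\frac mn\Big)^3\frac{\Gamma_0}{\min(\Gamma(\bar u),M)}.
\]
The last step uses $\Gamma_0\le\min(\Gamma(\bar u),M)$, $r\ge4$, $\Gamma(\bar u)/M\le n$ and $n^{4/r}=O(1)$.
With \eqref{eq:ref} and \eqref{eq:hyp}, this gives
\begin{equation}\label{eq:mass}
c_TQ_T(\bar u)\gtrsim(m/n)^3\,\Gamma_0/M\ge C\Gamma_0/m.
\end{equation}
If $j\in T$ and $c_j<1$, the right derivative of $4\log\Gamma-\log\psi$ in coordinate $j$ is nonnegative at $c$. By Lemma~\ref{lem:lc},
\begin{equation}\label{eq:foc}
c_jx_j(c_j+)\ge\frac{\Gamma_0\pi_jQ(c)}{4\psi(c)}\gtrsim\frac{\Gamma_0m}{nM}\ge\frac{C\Gamma_0}m.
\end{equation}

Index $T$ cyclically and put $h_j=x_j(c_j/2)$.
The definition of $J$ gives $c_j>0$ and $c_jh_j\le2G_j(c_j)\le8\Gamma_0/m$.
By \eqref{eq:mass} and \eqref{eq:foc}, a sufficiently large absolute $C$ ensures
\begin{equation}\label{eq:choice}
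m\ge288,\qquad c_{j+1}c_{j+2}Q_T(\bar u)\ge320h_j,\qquad x_j\ge2h_j\ \text{ on }(c_j,1].
\end{equation}

\emph{Step 3: moving their low types' allocations.}
Put $w_j=c_j/4$ for $j\in T$ and $w_i=0$ otherwise. Take
\[
\ell_j=\min(x_j,h_j),\qquad E_j=\{q_{j+1}\le w_{j+1},\ q_{j+2}>w_{j+2}\}.
\]
These boxes are disjoint, and $|E_j|\ge h_j$ by \eqref{eq:choice}.
We check that $\Delta(\mathcal U)\ge0$ for every $\mathcal U$.
Since $y_j=0$ on $[0,c_j/2]$, removing this interval from $U_j$ cannot raise $\Delta$.
So assume that it has been removed, and put $u_i=1-|U_i|$.
By Lemma~\ref{lem:route}, we may also assume $\tilde\sigma(u)<0$.

As $\ell_j\le x_j$, Lemma~\ref{lem:level} gives $\Gamma(u)\ge\Gamma_0/3$.
By \eqref{eq:choice}, $\int_0^{u_j}\ell_j\le c_jh_j+G_j(u_j)/2$. Hence
\[
\psi(u)>\Gamma(u)-\sum_{j\in T}\int_0^{u_j}\ell_j\ge\frac{\Gamma(u)}2-\frac{24\Gamma_0}m\ge\frac{\Gamma(u)}4,
\]
so $u$ is critical.
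Restricting to $q_{j+1}\le w_{j+1}$ and $w_{j+2}<q_{j+2}\le c_{j+2}/2$ shows that the probability in \eqref{eq:ample} is at least $c_{j+1}c_{j+2}Q_T(u)/16$.
This is at least $h_j$ by \eqref{eq:ref} and \eqref{eq:choice}.
Thus $\Delta(\mathcal U)\ge0$.

\emph{Step 4: the partition.}
Take the rule given by Lemma~\ref{lem:route}.
A low buyer $j\in T$ has $\ell_j=x_j$, so she wins only in $E_j$.
Partition the cube into the three $E_j$, the box where all of $T$ are low, and the box where all of $T$ are high.
Buyer $j$'s interim allocation from $E_j$ equals $\ell_j$ when she is low and is at least $\ell_j$ when she is high.
This gives (a).
Raising $q_j$ changes the box only outside $E_j$, where she loses when low, which gives (b).
Buyer $j+1$ loses throughout $E_j$, and all of $T$ lose when all of $T$ are low.
This gives (c), so Lemma~\ref{lem:glue} applies.
\end{proof}

\subsection{Proof of Lemma \ref{lem:corner}}
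\begin{proof}
By Lemma~\ref{lem:tight}, assume that $\sigma>0$ except possibly at $\0$ and $\1$.
Constants in this proof may depend on $n$ and $x$.

\emph{Step 1: three buyers with very small allocations.}
Take a convergent minimizing sequence of points $c$ in \eqref{eq:scale}.
Since the infimum is not attained, $\psi(c)\to0$, and so $\Gamma(c)\to0$.
It follows that $c\to\0$ and $s\ge k$.
Let $T$ index the three largest coordinates of $c$, and let $2b>0$ be the smallest of the three.
The event $N_c<k$ requires at least $m+1$ buyers with $q_i\le c_i$.
Thus $\psi(c)=O(b^{m-1})$ and $\Gamma(c)=O(b^3)$.
For $j\in T$, we get $h_j:=x_j(b)\le G_j(c_j)/b=O(b^2)$.

Let $R=[0,1/4]^n$.
Go far enough along the sequence that $b<1/4$, every $h_j\le2^{-n}b$, and
\begin{equation}\label{eq:gap}
\sigma>\sum_{j\in T}h_j\quad\text{outside }R\cup[3/4,1]^n.
\end{equation}

\emph{Step 2: making an inequality tight.}
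Write $x_j(t)=\mu_j([0,t))$ for a measure $\mu_j$.
Consider measures $0\le\nu_j\le\mu_j|_{[0,b)}$, for $j\in T$, such that the functions $\ell_j(t)=\nu_j([0,t))$ give $\tilde\sigma\ge0$ on $R$.
The zero measures qualify.
By weak compactness of the densities, we may choose such measures with maximum total mass.
The function $\tilde\sigma$ is continuous and submodular, and $\tilde\sigma(\0)=0$.
Its zeros in $R$ are therefore closed under $\vee$, and there is a largest one, $w$.

We claim that $w_j\ge b$ for $j\in T$.
Suppose that $w_j<b$, and put $\rho=\mu_j-\nu_j$.
For each $t>w_j$, the function $\tilde\sigma$ is bounded away from zero on $\{u\in R:u_j\ge t\}$.
So $\rho$ has no mass in $(w_j,b)$, or else we could add a small multiple of some $\rho|_{(t,b)}$ to $\nu_j$.
Thus $\tilde\sigma$ is affine in $u_j$ on $[w_j,b]$.
It follows that $\tilde\sigma(u)\ge\kappa(u_j-w_j)^+$ on $R$ for some $\kappa>0$.
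By maximality again, $\rho$ has no atom at $w_j$.

The right derivative of $\tilde\sigma$ at $w$ in coordinate $j$ is therefore $\rho([0,w_j))-Q_{\{j\}}(w)$.
This is nonpositive: that is clear if $w_j=0$, and otherwise it equals the left derivative at a minimum.
Hence $\tilde\sigma(b,w_{-j})\le0$, contradicting the choice of $w$.

\emph{Step 3: serving the claims $\ell_j$.}
Define low and high by $w$, and index $T$ cyclically.
Let $E_j$ be the box in which $j+1$ is low, $j$ is arbitrary, and everyone else is high.
These boxes are disjoint and satisfy $|E_j|\ge h_j$.
On them, $N_w\ge n-2>k$.

Let $\mathcal W$ be the family with $U_i=H_i$ and $V_j=[0,1]$.
Then $\Delta(\mathcal W)=\tilde\sigma(w)=0$.
The function $\Delta$ is submodular, since $\min(N_{\mathcal U},k)$ is a truncated coverage function. So
\[
\Delta(\mathcal U)\ge\Delta(\mathcal U\cup\mathcal W)+\Delta(\mathcal U\cap\mathcal W),
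\]
and it suffices to check the families comparable with $\mathcal W$.
Put $u_i=1-|U_i|$.
If $\mathcal U\supseteq\mathcal W$, then $u\in R$ and $\tilde\sigma(u)\ge0$.
If $\mathcal U\subseteq\mathcal W$ and $\tilde\sigma(u)<0$, then $u\in[3/4,1]^n$ by \eqref{eq:gap}.
In that case every $H_i\setminus U_i$ has measure at least $1/2$, so the probability in \eqref{eq:ample} is at least $2^{-n}b\ge h_j$.
Thus Lemma~\ref{lem:route} provides a rule.

\emph{Step 4: the partition.}
Count the units that this rule gives to low buyers, omitting those given to each $j\in T$ in $E_j$.
The expected count is at most $\sum_i\int_0^{w_i}y_i=\psi(w)$.
Since $s\ge k$, at least $k$ units are allocated almost surely in either market.
So the count is at least $(k-N_w)^+$ pointwise, and both bounds are equalities.
Consequently, \eqref{eq:priority} holds except for buyer $j$ in $E_j$.
Also, each low $j\in T$ has interim allocation exactly $\ell_j$ from $E_j$.

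Partition the cube into the three $E_j$ and the remaining patterns of low and high buyers.
Condition (a) holds because $\ell_j$ is nondecreasing.
Buyer $j+1$ loses throughout $E_j$, and \eqref{eq:priority} gives (c) for the other boxes.
Finally, suppose that raising $q_i$ changes the box and that $i$ can win before the change.
Then $N_w\le k-1$ before the change, so she wins throughout the new box.
This gives (b), and Lemma~\ref{lem:glue} completes the proof.
\end{proof}

\end{document}
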